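\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\gap}{gap}

\title{Near-Optimal Exact Data Reduction for SVM and Least Absolute Deviations via Interior Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening shrinks a support vector machine (SVM) or least absolute deviations (LAD) problem by removing instances that are provably not support vectors. The DVI rule of Wang, Wonka and Ye and the later duality-gap rules locate the solution through the curvature of the regularizer. In large samples, however, most of the curvature comes from the loss. We certify that curvature in closed form by {\bf i}nterior {\bf v}ariational {\bf i}nequalities (IVI). On every data set, the IVI rule is safe, discards all that DVI discards, calls no solver, and applies even without regularization. We then count the instances it retains when $l$ arbitrary bounded instances receive Gaussian noise. The dimension and noise level are fixed, and the known solution at parameter $C_0$ has norm of order one. We prove that: (1) for fixed $C_0$, one scan leaves $\mathrm{polylog}(l)$ instances, and these suffice for every $C\ge C_0$, whereas DVI leaves at least $l/\mathrm{polylog}(l)$ already for $C=2C_0$; (2) on any parameter interval, IVI is within a polylogarithmic factor of the best possible safe rule for that interval; (3) duality-gap balls built at the known solution can be polynomially worse, even when given the optimal dual point.
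\end{abstract}

\section{Introduction}

SVM and LAD both fit a linear model to $l$ instances in $\R^n$ under a loss with a single kink. An instance whose optimal residual is known to lie on one side of the kink contributes only a linear term and can leave the optimization. For data in general position, all but at most $n$ instances lie off the kink. Safe screening aims to recognize them before the problem is solved.

Safe screening was introduced for features by El Ghaoui et al.\ \cite{EVR} and for SVM instances by Ogawa et al.\ \cite{OST}. Wang, Wonka and Ye \cite[Theorems 6 and 7]{WWY} treated SVM and LAD together. They showed that the solution $w^*(C)$ at regularization parameter $C>C_0$ lies in the ball with diameter $[w^*(C_0),\frac{C}{C_0}w^*(C_0)]$. Their DVI rule discards each instance whose residual does not vanish on this ball.

Later work tightened the region. The intersection test \cite{OSST} cuts the DVI ball with a second ball. Duality-gap balls \cite{FGS,SKHT} accept any primal-dual pair and are still the basis of recent rules \cite{NTN}. The sharpest general ball we know is centered between the primal point and the image of the dual point \cite{JG,RYU}; Tran et al.\ \cite{RYU} show that it subsumes a long list of earlier balls. All these regions owe their size to the strong convexity of the regularizer. The ellipsoids of Mialon et al.\ \cite{MAM} avoid this dependence, but need an initial region and one scan per cut.

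In this paper, we use the fact that many kinks near the known solution act like a large Hessian. Testing the dual variational inequality at an \emph{interior} point of the feasible box exposes this effect and gives a safe radius in closed form. Our main result bounds the number of instances that the resulting rule, IVI, retains. On smoothed data, in the sense of Spielman and Teng \cite{ST}, this number is within a polylogarithmic factor of the number whose status really changes. Table \ref{tab} shows the consequences. We know of no earlier solver-free safe rule with such a guarantee.

\begin{table}[ht]
\centering
\caption{Instances retained on smoothed data for $C=2C_0$, given the solution at $C_0$. The dimension and noise level are fixed and $\|w^*(C_0)\|=\Theta(1)$. See Corollary \ref{cor:smooth} and Theorem \ref{thm:compare}.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
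\hline
 & $C_0$ fixed & $C_0=l^{-a}$, $0<a<1$\\ \hline\hline
DVI \cite{WWY} & $\tOm(l)$ & $\tOm(l)$\\
Intersection test \cite{OSST}, as in Theorem \ref{thm:compare} & $\tOm(l)$ & $\tOm(l)$\\
Gap balls \cite{SKHT,JG,RYU} at $w^*(C_0)$, any dual point & -- & $\tOm(l^{(1+a)/2})$\\
{\bf IVI} & $\tO(1)$ & $\tO(l^a)$\\
Any rule that is safe on all of $[C_0,C]$ & -- & $\tOm(l^a)$\\ \hline
\end{tabular}
\end{table}

Several ingredients have precedents. Y.~Ye \cite{Ye} eliminated columns of a linear program by ellipsoids built within interior-point methods. Dantas et al.\ \cite{DSF} sharpened gap balls by local strong concavity constants. Portnoy and Koenker \cite{PK} kept only a band of small residuals in quantile regression, and Chernozhukov et al.\ \cite{CFM} took that band from a neighboring solution. These last two methods, like working set methods \cite{JG}, solve a reduced problem first and check it afterwards. Our certificate precedes any solve and covers a continuum of problems at once.

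Section \ref{sec:basics} sets up the problem. Section \ref{sec:est} derives the new estimate, and Section \ref{sec:rules} turns it into a rule with a performance bound. Section \ref{sec:svm} specializes the bound to SVM and LAD and compares it with earlier rules. Two examples follow in Section \ref{sec:examples}.

{\bf Notations:} Norms are Euclidean and $l\ge2$. The least eigenvalue of a symmetric matrix $G$ is $\eig_{\min}(G)$. We write $[u]_R=\max\{-R,\min\{u,R\}\}$ and set $\sgn(0)=0$.

\section{Basics and Motivations}\label{sec:basics}

Let $\varphi(t)=\max\{\alpha t,\beta t\}$, where $\alpha\le0\le\beta$ and $\gamma:=(\beta-\alpha)/2>0$. For $C\in(0,\infty]$ and $\lambda=1/C$, consider
\begin{equation}\label{eq:P}
\min_{w\in\R^n}\;P(w)=\frac\lambda2\|w\|^2+\sum_{i=1}^l\varphi(r_i(w)),\qquad r_i(w)=\ip{z_i}{w}+\bar y_i .
\end{equation}
For finite $C$ this is the problem class of \cite{WWY}, with the objective divided by $C$. SVM has $z_i=-y_ix_i$, $\bar y_i=1$ and $[\alpha,\beta]=[0,1]$. LAD has $z_i=-x_i$, $\bar y_i=y_i$ and $[\alpha,\beta]=[-1,1]$. Terms with $z_i=0$ are constant, so we assume there are none. Let $Z$ have rows $z_i^T$.

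We say that $\theta\in[\alpha,\beta]^l$ \emph{matches} $w$ if $\theta_i=\alpha$ whenever $r_i(w)<0$ and $\theta_i=\beta$ whenever $r_i(w)>0$. By the KKT conditions, $w^*=w^*(C)$ solves \eqref{eq:P} if and only if some $\theta^*=\theta^*(C)$ matches it and satisfies $\lambda w^*+Z^T\theta^*=0$. When $C=\infty$, our statements apply to every minimizer. As in \cite{WWY}, the \emph{support vectors} are the instances with $r_i(w^*)=0$. A convex region containing $w^*$ \emph{retains} instance $i$ if it meets the hyperplane $\{w:r_i(w)=0\}$. Otherwise it determines $\theta_i^*$, and the instance is discarded.

A \emph{reference} is any $w_0\in\R^n$ together with a matching $\theta^0$. Write
\[
r_i=r_i(w_0),\qquad g=-\lambda w_0-Z^T\theta^0,\qquad \Gamma=\|g\|,\qquad \Delta=w^*-w_0 .
\]
The KKT conditions give
\begin{equation}\label{eq:id}
g=\lambda\Delta+Z^T(\theta^*-\theta^0).
\end{equation}
DVI uses the \emph{sequential} reference $(w^*(C_0),\theta^*(C_0))$ with $C_0<\infty$, for which $g=(1/C_0-1/C)w_0$.

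Our benchmark is the \emph{crossing number}
\[
k=\#\{i: r_i(w_0)\,r_i(w^*)\le0\}.
\]
Every convex region containing $w_0$ and $w^*$ retains these $k$ instances. For a sequential reference and finite $C$, each of them is a support vector at some parameter between $C_0$ and $C$, because the solution path is continuous. So \emph{every} rule that is safe on this interval retains at least $k$ instances. Since $\theta^*_i=\theta^0_i$ for all other instances,
\begin{equation}\label{eq:k}
\|Z^T(\theta^*-\theta^0)\|\le2\gamma k\max_i\|z_i\| .
\end{equation}

\section{Estimation of the Optimal Solution}\label{sec:est}

The variational inequality of the dual problem reads $\sum_i(\theta_i^*-\xi_i)r_i(w^*)\ge0$ for all $\xi\in[\alpha,\beta]^l$. It holds with room to spare when $\xi$ has interior coordinates. The next theorem keeps this room.

\begin{theorem}\label{thm:est}
Let $\xi\in[\alpha,\beta]^l$, $d_i=\min\{\xi_i-\alpha,\beta-\xi_i\}$ and $V(\xi)=\sum_i(\theta^0_i-\xi_i)r_i$. If $\theta$ matches $w$, then
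\begin{equation}\label{eq:ivi}
\ip{Z^T(\theta-\xi)}{w-w_0}\ge\sum_id_i|r_i(w)|-V(\xi).
\end{equation}
In particular,
\begin{equation}\label{eq:region}
\lambda\|\Delta\|^2+\ip{\lambda w_0+Z^T\xi}{\Delta}+\sum_id_i|r_i(w_0+\Delta)|\le V(\xi).
\end{equation}
\end{theorem}

\begin{proof}
Since $\theta$ matches $w$, we have $(\theta_i-\xi_i)r_i(w)\ge d_i|r_i(w)|$. Since $\theta^0$ matches $w_0$, we have $(\theta_i-\xi_i)r_i\le(\theta^0_i-\xi_i)r_i$. Subtracting and summing over $i$ gives \eqref{eq:ivi}. For \eqref{eq:region}, substitute $Z^T\theta^*=-\lambda w_0-\lambda\Delta$.
\end{proof}

For finite $C$, deleting the sum in \eqref{eq:region} leaves a ball $\mathcal B(\xi)$ of candidates for $w^*$. It contains $w_0$, because each term of $V(\xi)$ is nonnegative. The duality gap of the pair $(w_0,\xi)$ is
\[
\gap=P(w_0)-\ip{\bar y}{\xi}+\tfrac C2\|Z^T\xi\|^2=V(\xi)+\tfrac\lambda2\|w_0+CZ^T\xi\|^2 .
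\]
Thus $\mathcal B(\xi)$ has center $\frac12(w_0-CZ^T\xi)$ and squared radius
\begin{equation}\label{eq:radius}
C\gap-\tfrac14\|w_0+CZ^T\xi\|^2\;\ge\;\tfrac C2\gap\;\ge\;\tfrac C2\big(P(w_0)-P(w^*)\big).
\end{equation}
This is the ball of \cite{JG,RYU}, which lies inside the usual gap balls \cite[Propositions 4.4 and 4.5]{RYU}. For SVM and binary $\xi$, it is the second ball of \cite{OSST}. The ball $\mathcal B(\theta^0)$ has diameter $[w_0,w_0+Cg]$ and is the DVI ball. So \eqref{eq:region} refines each of these estimates.

To obtain a closed form, write $\theta^0_i=\frac{\alpha+\beta}2+\gamma s_i$. Then $|s_i|\le1$, and $s_i=\sgn(r_i)$ if $r_i\ne0$. For a set $B$ of instances, called a \emph{band}, define
\[
e_B=\sum_{i\in B}|r_i|,\qquad q_B=\sum_{i\in B}s_iz_i,\qquad G_B=\sum_{i\in B}\frac{z_iz_i^T}{\|z_i\|},\qquad \chi_B=\eig_{\min}(G_B)-\|q_B\| .
\]

\begin{corollary}\label{cor:band}
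If $\theta$ matches $w$, then
\begin{equation}\label{eq:band}
\ip{Z^T(\theta-\theta^0)}{w-w_0}\ge\gamma\big(\chi_B\|w-w_0\|-2e_B\big).
\end{equation}
Consequently $\|\Delta\|\le\rho_B$, where
\[
\rho_B=\frac{2\gamma e_B}{\gamma\chi_B-\Gamma}\ \text{ if }\gamma\chi_B>\Gamma,\qquad\rho_B=\infty\ \text{ otherwise.}
\]
\end{corollary}

\begin{proof}
Take $\xi_i=\frac{\alpha+\beta}2$ on $B$ and $\xi_i=\theta^0_i$ elsewhere. Then $V(\xi)=\gamma e_B$, $Z^T\xi=Z^T\theta^0-\gamma q_B$, and $d_i=\gamma$ on $B$. Let $D=w-w_0$, which we may assume is nonzero. As $|r_i(w)|\ge|\ip{z_i}D|-|r_i|$, inequality \eqref{eq:ivi} gives
\[
\ip{Z^T(\theta-\theta^0)}{D}\ge\gamma\Big(\sum_{i\in B}|\ip{z_i}D|-\ip{q_B}D-2e_B\Big).
\]
Now $|\ip{z_i}D|\ge\ip{z_i}D^2/(\|z_i\|\|D\|)$ yields \eqref{eq:band}. For $w=w^*$, the left side of \eqref{eq:band} is at most $\Gamma\|\Delta\|$ by \eqref{eq:id}.
\end{proof}

In a band of $m$ small residuals with balanced signs, one expects $G_B$ to grow like $m$ and $q_B$ only like $\sqrt m$. The radius $\rho_B$ is then proportional to the width of the band. Theorem \ref{thm:count} makes this precise.

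\section{The Proposed IVI Rules}\label{sec:rules}

\subsection{The rule and its safety}

Let $S(\rho)=\{i:|r_i|\le\rho\|z_i\|\}$. The rule has three steps and no tuning parameter.
\begin{enumerate}
\item Scan the data to compute $g$ and all $r_i$ and $\|z_i\|$. Set $\rho=C\Gamma$, or $\rho=\infty$ if $C=\infty$.
\item For $m=1,2,4,\ldots$, as long as $m<|S(\rho)|$, let $B$ consist of $m$ instances with the smallest $|r_i|$, and replace $\rho$ by $\min\{\rho,\rho_B\}$.
\item Discard all $i\notin S(\rho)$. If $C<\infty$, also discard each $i\in S(\rho)$ with $|r_i+\frac C2\ip{z_i}g|>\frac C2\Gamma\|z_i\|$.
\end{enumerate}

\begin{theorem}\label{thm:safe}
{\rm({\bf IVI})} The following hold for every data set, every reference and every $C\in(0,\infty]$.
\begin{enumerate}
\item If $i$ is discarded, then $r_i(w^*)\,r_i>0$. Thus $i$ is not a support vector and $\theta^*_i=\theta^0_i$.
\item For $C<\infty$, every instance discarded by DVI is discarded by IVI.
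\item For a sequential reference, part 1 holds, with the same discarded set, at every parameter between $C_0$ and $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
The DVI ball and Corollary \ref{cor:band} give $\|\Delta\|\le\rho$ at all times. Step 3 discards $i$ exactly when its hyperplane misses the ball of radius $\rho$ about $w_0$ or misses the DVI ball. Each ball contains both $w_0$ and $w^*$, which proves parts 1 and 2. At an intermediate parameter $C'$, the value of $\Gamma$ is no larger, so neither is any $\rho_B$. If $C<\infty$, the DVI ball for $C'$ has diameter $[w_0,\frac{C'}{C_0}w_0]$ and lies inside the one for $C$. This proves part 3.
\end{proof}

Step 1 costs $O(ln)$, as DVI does. The order statistics of $|r_i|$ and $|r_i|/\|z_i\|$ needed in Step 2 cost $O(l)$ in total, by repeated selection. Suppose the bands and the final $S(\rho)$ have size at most $M$. Then the remaining work is $O(Mn^2)$, plus $O(1+\log M)$ eigenvalue computations of order $n$. Only the $M$ smallest instances in each of the two orders are used again, and they can be buffered during the scan.

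The estimate also covers other penalties and reweighted data. Let $w$ minimize $\psi(w)+\sum_ic_i\varphi(r_i(w))$, where $\psi:\R^n\to\R$ is convex and $c_i\ge0$. Then $Z^T\theta=-h+\sum_i(1-c_i)\theta_iz_i$ for some $h\in\partial\psi(w)$ and some $\theta$ matching $w$. Fix $h_0\in\partial\psi(w_0)$. By \eqref{eq:band} and the monotonicity of $\partial\psi$, we get $\|w-w_0\|\le\rho_B$ with $\Gamma$ replaced by
\[
\|h_0+Z^T\theta^0\|+2\gamma\sum_i|c_i-1|\,\|z_i\| .
\]
This handles an unpenalized intercept, and all leave-one-out problems at once.

\subsection{The number of retained instances}

Assume now that the points $p_i=(z_i,\bar y_i)\in\R^{n+1}$ are independent. They need not be identically distributed. Put $N(A)=\#\{i:p_i\in A\}$ and $\mu(A)=\mathbb E\,N(A)$. Since the reference depends on the data, we need a uniform bound. The following is a form of the relative deviation inequality of Vapnik and Chervonenkis \cite{V}. It is proved in Appendix \ref{app:vc}.

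\begin{lemma}\label{lem:vc}
For $\epsilon\in(0,1)$ there is $L=O(n\log l+\log(1/\epsilon))$, with $L\ge1$, such that the following holds with probability at least $1-\epsilon$. Every Boolean combination $A$ of at most six open or closed halfspaces satisfies $|\sqrt{N(A)}-\sqrt{\mu(A)}|\le\sqrt L$.
\end{lemma}

Fix $R>0$. Let $\mathcal G$ be the event that this conclusion holds and $\max_i\|z_i\|\le R$. On $\mathcal G$,
\begin{equation}\label{eq:count}
\tfrac12\mu(A)-L\le N(A)\le2\mu(A)+2L,\qquad |N(A)-\mu(A)|\le2\sqrt{\mu(A)L}+L .
\end{equation}
In particular, $N(A)\le L$ if $\mu(A)=0$. If $A$ uses at most five halfspaces and $\|v\|=1$, the identity $[u]_R=\int_0^R(\mathbf 1_{u>x}-\mathbf 1_{u<-x})\,dx$ gives
\begin{equation}\label{eq:sum}
\Big|\sum_{p_i\in A}\ip{z_i}v-\int_A[\ip zv]_R\,d\mu\Big|\le2R\big(2\sqrt{\mu(A)L}+L\big).
\end{equation}

For a generic point $(z,y)\in\R^{n+1}$, write $r=\ip z{w_0}+y$. In expressions involving $\mu$, the vector $w_0$ is treated as a constant.

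\begin{definition}\label{def:reg}
Let $f,T>0$, $0<\nu\le R$ and $\kappa=R/\nu$. The measure $\mu$ is $(f,\nu,T)$-regular at $w_0$ if every level set of $r$ is $\mu$-null and, for all $0<t\le T$ and all unit vectors $v$,
\begin{enumerate}
\item[\rm(a)] $\mu\{|r|\le t\}\le16ft$;
\item[\rm(b)] $\mu\{|r|\le t,\ \sgn(r)\ip zv\le-\nu\}\ge ft$;
\item[\rm(c)] $\big|\int_{|r|\le t}\sgn(r)[\ip zv]_R\,d\mu\big|\le ftR/(16\kappa^2)$.
\end{enumerate}
\end{definition}

In words, small residuals have intensity about $f$, their hyperplanes surround $w_0$, and the two signs nearly balance. The rule does not need to know these parameters. We can now state the main result.

\begin{theorem}\label{thm:count}
There is an absolute constant $c$ such that the following holds on $\mathcal G$, for all $C\in(0,\infty]$ and all references. Suppose $\mu$ is $(f,\nu,T)$-regular at $w_0$, and let
\[
M=c\,\Big(\kappa^6L+\kappa^4\min\Big\{k,\frac{\Gamma}{4\gamma R}\Big\}\Big).
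\]
If $fT\ge M$, or if $C<\infty$ and $CR\Gamma\le T$, then the final set $S(\rho)$ and all bands used by IVI have size at most $34M$. In every case they have size at most $Ml/(fT)$.
\end{theorem}

\begin{proof}
Let $k_\circ=\min\{k,\Gamma/(4\gamma R)\}$ and $m_1=c_1(\kappa^4L+\kappa^2k_\circ)$, where $c_1$ is a large absolute constant. Let $m$ be the power of two in $[m_1,2m_1)$. Take $c=2^{21}c_1$, so that $M\ge2^{20}\kappa^2m$.

Suppose first that $fT<M$. Then $l\le Ml/(fT)$, so the last claim is trivial. If also $CR\Gamma\le T$, then after Step 1 all members of $S(\rho)$ have $|r_i|\le T$. By (a) and \eqref{eq:count}, there are at most $32fT+2L\le34M$ of them, and every band is smaller still.

From now on let $fT\ge M$. Condition (b) implies $fT\le l$, so it suffices to prove the size bound $M$. If Step 2 ends before forming a band of size $m$, then $|S(\rho)|\le m$ and we are done. Otherwise let $B$ be that band and $t=\max_{i\in B}|r_i|$.

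\emph{The band gives a certificate.} By (b) and \eqref{eq:count}, $N\{|r|\le T\}\ge M/2-L\ge m$, so $t\le T$. At most $L<m$ instances have $r_i\in\{0,t,-t\}$; in particular $t>0$. By (a), $m\le32ft+2L$, so
\[
ft\ge m/64\ge c_1\kappa^4L/64 .
\]
The band contains every instance with $|r_i|<t$. By (b), for each unit $v$ it therefore has at least $ft/2-2L\ge ft/4$ members with $|\ip{z_i}v|\ge\nu$. Hence
\[
ft\le4m,\qquad \eig_{\min}(G_B)\ge\frac{ft\,\nu^2}{4R}=\frac{ftR}{4\kappa^2}.
\]
Next apply \eqref{eq:sum} to $\{0<r\le t\}$ and to $\{-t\le r<0\}$, and use (a) and (c). The instances with $r_i\in\{0,t,-t\}$ cause an additional error of at most $RL$. For large $c_1$ we obtain
\[
\|q_B\|\le\frac{ftR}{16\kappa^2}+32R\sqrt{ftL}+5RL\le\frac{ftR}{8\kappa^2}.
\]
Together with $e_B\le mt$, these bounds give
\begin{equation}\label{eq:chi}
\chi_B\ge\frac{mR}{512\kappa^2}\ge8Rk_\circ,\qquad \rho_*:=\frac{4e_B}{\chi_B}\le\frac{2^{11}\kappa^2t}{R}.
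\end{equation}

\emph{The radius drops to at most $2\rho_*$.} If $\Gamma\le4\gamma Rk$, then $\Gamma=4\gamma Rk_\circ\le\gamma\chi_B/2$, so $\rho_B\le\rho_*$.

If $\Gamma>4\gamma Rk$, then $k_\circ=k$, and \eqref{eq:k} gives $\|Z^T(\theta^*-\theta^0)\|\le2\gamma Rk\le\gamma\chi_B/4$. Inserting this in \eqref{eq:band} shows that $\|\Delta\|\le\rho_*$. By \eqref{eq:id} we also have $\Gamma\le\lambda\|\Delta\|+2\gamma Rk<\lambda\|\Delta\|+\Gamma/2$. Thus $C$ is finite, and the initial radius already satisfies $C\Gamma\le2\|\Delta\|\le2\rho_*$.

\emph{Few instances remain.} Once $B$ has been processed, \eqref{eq:chi} shows that every member of $S(\rho)$ has $|r_i|\le t':=2^{12}\kappa^2t$. Since $ft'\le2^{14}\kappa^2m\le M/64\le fT$, condition (a) applies at $t'$. It gives $|S(\rho)|\le32ft'+2L\le M$. Any later band is smaller than $|S(\rho)|$, which completes the proof.
\end{proof}

\section{Screening Rules for SVM and LAD}\label{sec:svm}

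We first show that Gaussian noise makes any bounded data set regular. We then compare IVI with earlier rules, and finally improve the reference by extrapolation.

\subsection{IVI rules on smoothed data}

Let $0<\sigma\le1$. In the \emph{smoothed model}, $x_i=\hat x_i+\sigma\zeta_i$, where the $\hat x_i$ are arbitrary points of the unit ball and the $\zeta_i$ are independent standard Gaussian vectors. For SVM, the labels are arbitrary and are fixed before the noise is drawn. For LAD, each response is an arbitrary number in $[-1,1]$ plus independent Gaussian noise of variance $\sigma^2$. No relation between features and responses is assumed.

Set $R=1+\sigma(\sqrt n+\sqrt{2\log(l/\epsilon)})$. By Gaussian concentration and Lemma \ref{lem:vc}, the event $\mathcal G$ has probability at least $1-2\epsilon$. The next lemma is proved in Appendix \ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
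Let $\omega\ge1$ and $1/\omega\le\|w_0\|\le\omega$. For both SVM and LAD, the smoothed model is $(f,\nu,T)$-regular at $w_0$, with
\[
\nu=\frac{\sigma}{16\omega},\qquad T=\frac{\sigma^2}{3\cdot2^{10}\,\omega^3\kappa^2},\qquad \frac{e^{-2\omega^2/\sigma^2}}{21\omega}\,l\le f\le\frac\omega\sigma\,l .
\]
\end{lemma}

For the rest of this section, fix $n,\sigma,\omega$, take $\epsilon=1/l$, and let $l$ be large. The symbols $\tO,\tOm,\widetilde\Theta$ hide powers of $\log l$ and constants depending on $n,\sigma,\omega$. Thus $R,L,\kappa,1/T=\tO(1)$ and $f=\Theta(l)$. All statements hold on $\mathcal G$, hence with probability at least $1-2/l$. They hold simultaneously for all parameter values and all references with $1/\omega\le\|w_0\|\le\omega$, a condition that can be read off the reference.

\begin{corollary}\label{cor:smooth}
{\rm({\bf IVI} for {\bf SVM} and {\bf LAD})} IVI retains $\tO(1+\min\{k,\Gamma\})$ instances. For a sequential reference, this implies the following.
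\begin{enumerate}
\item One run with $C=\infty$ leaves $\tO(1+1/C_0)$ instances and is safe for every parameter in $[C_0,\infty]$.
\item If $C<\infty$ and some rule that is safe between $C_0$ and $C$ retains $N^*$ instances, then IVI retains $\tO(1+N^*)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply the last bound of Theorem \ref{thm:count}, noting that $l/(fT)=\tO(1)$. Part 1 follows from $\Gamma\le\omega/C_0$ and Theorem \ref{thm:safe}. Part 2 follows from $k\le N^*$.
\end{proof}

The factor $l/f$ can be exponential in $\omega^2/\sigma^2$. The bound $34M$ in Theorem \ref{thm:count} avoids it whenever $fT\ge M$, and for every sequential step with $|C/C_0-1|\le T/(R\omega)$. In both cases the count is at most $1+k$ times a polynomial in $n$, $1/\sigma$, $\omega$ and $\log l$.

\subsection{Comparison with the existing methods}

The lower bounds rest on the fact that a segment starting at $w_0$ meets many hyperplanes.

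\begin{lemma}\label{lem:seg}
For every $D\in\R^n$, the segment $[w_0,w_0+D]$ meets the hyperplanes of at least $\frac12f\min\{T,\nu\|D\|\}-L$ instances.
\end{lemma}

\begin{proof}
For $D\neq0$, use (b) and \eqref{eq:count} with $v=D/\|D\|$ and $t=\min\{T,\nu\|D\|\}$. Each instance counted there has $\sgn(r_i)\ip{z_i}D\le-\nu\|D\|\le-|r_i|$.
\end{proof}

\begin{theorem}\label{thm:compare}
Let $C<\infty$.
\begin{enumerate}
\item DVI retains at least $\tOm(l\min\{1,C\Gamma\})-L$ instances. For a sequential reference with $C=(1+\delta)C_0$ and $\delta>0$, this is $\tOm(l\min\{1,\delta\})-L$.
\item For such a reference and fixed $\delta$, let $\xi$ match the center of the DVI ball. Then $\mathcal B(\theta^0)\cap\mathcal B(\xi)$ retains $\tOm(l)$ instances.
\item If $Cl\ge1$, then $1+k=\widetilde\Theta(1+\Gamma)$. If also $\Gamma\ge8\gamma RL$, then for every $\xi\in[\alpha,\beta]^l$ the ball $\mathcal B(\xi)$ retains at least $\tOm(\min\{l,\Gamma\sqrt{Cl}\})-L$ instances.
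\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:compare}. For SVM, part 2 covers the intersection test of \cite{OSST} with its binary vector read off at the center of the DVI ball.

Suppose $Cl\ge1$ and $k$ exceeds a suitable power of $\log l$. Up to logarithmic factors and the trivial cap $l$, DVI then retains at least $k\,Cl$ instances. A gap ball at $w_0$ retains at least $k\sqrt{Cl}$, even for $\xi=\theta^*$. IVI retains $k$. So no choice of dual point can replace the extra sum in \eqref{eq:region}.

\subsection{Extrapolating the reference}

When $Cl=O(1)$, the factors $Cl$ and $\sqrt{Cl}$ no longer separate the rules. For a single value of $C$, however, $k$ is not a lower bound. We can go below it by using the secant predictor of numerical continuation as the reference.

\begin{theorem}\label{thm:extra}
Let $0<\delta\le1$, $C=(1+\delta)C_0$, $w_0=w^*(C_0)$ and $w_-=w^*(C_0/(1+\delta))$. Put $J=\delta\min\{l,1/C\}$. With the reference point $2w_0-w_-$ and any matching dual vector, IVI retains $\tO(1+\sqrt J+\delta J)$ instances.
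\end{theorem}

The proof is in Appendix \ref{app:extra}. On a geometric grid, the count is thus $\tO(1+\sqrt{\delta l}+\delta^2l)$ for every value of $C$, against $\tOm(\delta l)-L$ for DVI.

\section{Examples}\label{sec:examples}

{\bf A gain without randomness.} Consider LAD with $n=1$, $x_i=1$ and $y_i=1+i/h$ for $i=-h,\ldots,h$, where $h\ge5$. At $C_0=2$ the solution is $w_0=1$, and the instance $i=0$ has multiplier $1/2$. For $4\le C<\infty$ the DVI ball contains $[1,2]$, so DVI retains $h+1$ of the $2h+1$ instances. The band of size four has $G_B=4$, $|q_B|\le3/2$ and $e_B=4/h$. Since $\Gamma\le1/2$, we get $\rho_B\le4/h$. So IVI retains at most nine instances for every $C\in[2,\infty]$.

\medskip
{\bf Some assumption on the data is needed.} On smoothed data, IVI needs one scan and a buffer of $\tO(1+k)$ instances. No method can guarantee this in the worst case. Take $\varphi(t)=\max\{t,0\}$, $n=2$, $e=(1,0)$ and $r_1(w)=10-\ip ew$. For $1<i<l$, let $r_i(w)=\ip{u_i}{w-e}-1$, where the $u_i$ are distinct unit vectors with $\ip{u_i}e\ge1/2$. Choose any $j$ with $1<j<l$, and let
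\[
r_l(w)=\big\langle\tfrac32e-\tfrac7{10}u_j,\;w-e-u_j\big\rangle .
\]
Whatever $j$ is, $w^*(1)=e$ and $\theta^*(1)=(1,0,\ldots,0)$. The KKT conditions also give $w^*(4)=e+u_j$, with nonzero multipliers $\theta_1=1$, $\theta_j=1/10$ and $\theta_l=1/2$. So $k=2$ and $j$ is a support vector, yet nothing reveals $j$ before the last instance is read. A method that reads the data once, in order, must hold all $l-2$ candidates to be sure of keeping it.

\section{Conclusion}

We strengthened the DVI estimate by keeping the slack of the variational inequality at interior dual points. The resulting rule is safe and at least as strong as DVI on all data. On smoothed data in fixed dimension, it retains a near-minimal number of instances for any parameter interval.

The counting bounds are informative only when $l$ is much larger than a polynomial in $n$. We have not optimized their constants or the powers of $\kappa$, and we have not measured practical speedups. Sharper dependence on the dimension and an extension to kernels remain open.

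\appendix

\section{Proof of Lemma \ref{lem:vc}}\label{app:vc}

\begin{proof}
We use the classical symmetrization argument. Let $(p_i')$ be an independent copy of $(p_i)$, with counts $N'$. For a fixed set $A$, the variance of $N'(A)$ is at most $\mu(A)$. Hence $\mathbb E(\sqrt{N'(A)}-\sqrt{\mu(A)})^2\le1$, and $|\sqrt{N'(A)}-\sqrt{\mu(A)}|\le\sqrt2$ with probability at least $1/2$. It follows that, for $x>0$,
\[
\Pr\Big(\sup_A|\sqrt{N(A)}-\sqrt{\mu(A)}|>x+\sqrt2\Big)\le2\Pr\Big(\sup_A|\sqrt{N(A)}-\sqrt{N'(A)}|>x\Big).
\]
Swapping each pair $p_i,p_i'$ independently with probability $1/2$ preserves the joint law. Condition on the unordered pairs. Then $N(A)+N'(A)$ is fixed, and $N(A)-N'(A)$ is a sum of at most that many independent signs. Since $|\sqrt N-\sqrt{N'}|\sqrt{N+N'}\le|N-N'|$, Hoeffding's inequality bounds the probability for a single set by $2e^{-x^2/2}$.

Halfspaces of $\R^{n+1}$ have VC dimension $n+2$. By Sauer's lemma, our sets cut out at most $2^{64}(2l+1)^{6(n+2)}$ subsets of the $2l$ points. The failure probability is thus at most $2^{66}(2l+1)^{6(n+2)}e^{-x^2/2}$. Choose $x$ to make this equal to $\epsilon$, and put $L=(x+\sqrt2)^2$.
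\end{proof}

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

\begin{proof}
Regularity is a property of $\mu$, so $w_0$ is a fixed vector here. The residual $r_i$ is Gaussian with mean $\hat r_i$ and variance $\tau^2$, where $\tau^2=\sigma^2\|w_0\|^2$ for SVM and $\tau^2=\sigma^2(1+\|w_0\|^2)$ for LAD. In both cases,
\[
|\hat r_i|\le1+\|w_0\|\le2\omega,\qquad \sigma/\omega\le\tau\le2\omega,\qquad |\hat r_i|/\tau\le2\omega/\sigma .
\]
The level sets of $r$ are therefore null. Let $f_i$ be the density of $r_i$, and set $f=\frac14\sum_if_i(0)$. The stated bounds on $f$ follow from the display.

Put $\Lambda=3\omega^3/\sigma^2$, so that $T=1/(2^{10}\kappa^2\Lambda)$. For $|s|\le1$,
\[
|\log(f_i(s)/f_i(0))|=|2s\hat r_i-s^2|/(2\tau^2)\le\Lambda|s| .
\]
Hence, for $|s|\le T$,
\begin{equation}\label{eq:dens}
|f_i(s)-f_i(0)|\le2\Lambda Tf_i(0)\le\tfrac12f_i(0).
\end{equation}
This gives $\mu\{|r|\le t\}\le4t\sum_if_i(0)=16ft$, which is (a).

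For (b), let $b=\sigma^2w_0/\tau^2$ and write
\begin{equation}\label{eq:split}
z_i=z_i^\circ+r_ib,\qquad\text{where }\|b\|\le1/\|w_0\|\le\omega .
\end{equation}
The vector $z_i^\circ$ and the residual $r_i$ are jointly Gaussian and uncorrelated, hence independent. Fix a unit vector $v$. We claim that $X=\ip{z_i^\circ}v$ has standard deviation or absolute mean at least $\sigma/(4\omega)=4\nu$.

For LAD, the covariance of $z_i^\circ$ has least eigenvalue $\sigma^2/(1+\|w_0\|^2)$, which suffices. For SVM, $z_i^\circ=\Pi z_i-w_0/\|w_0\|^2$, where $\Pi$ projects onto $w_0^\perp$. If $\|\Pi v\|\ge1/(4\omega)$, the standard deviation $\sigma\|\Pi v\|$ is large enough. Otherwise $|\ip{w_0}v|\ge\|w_0\|/2$, and $|\mathbb EX|\ge\frac1{2\omega}-\frac1{4\omega}\ge4\nu$. This proves the claim.

Either alternative gives $\Pr(|X|\ge2\nu)\ge1/2$. Given such an $X$, the residual $r_i$ has the opposite sign and size at most $t$ with probability at least $tf_i(0)/2$, by \eqref{eq:dens}. In that event,
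\[
\sgn(r_i)\ip{z_i}v\le-2\nu+T\omega\le-\nu,
\]
because $T\omega\le\kappa^{-2}\le\nu$. Summing over $i$ gives (b).

For (c), let $a_i(s)=\mathbb E\,[\ip{z_i^\circ+sb}v]_R$. This function is bounded by $R$ and is $\omega$-Lipschitz. For $0\le s\le T$, inequality \eqref{eq:dens} gives
\[
|f_i(s)a_i(s)-f_i(-s)a_i(-s)|\le4R\Lambda Tf_i(0)+4\omega Tf_i(0)\le8R\Lambda Tf_i(0).
\]
Integrating over $[0,t]$ and summing over $i$ bounds the integral in (c) by $32R\Lambda Tft=ftR/(32\kappa^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:compare}}\label{app:compare}

\begin{proof}
\emph{Part 1.} The DVI ball contains $[w_0,w_0+Cg]$, so Lemma \ref{lem:seg} applies. For a sequential reference, $Cg=\delta w_0$.

\emph{Part 2.} The center is $w_0+D$ with $D=\delta w_0/2$. Let $t=\min\{T,\nu\|D\|/2\}=\tOm(1)$. By (b), at least $ft/2-L$ instances have residuals of strictly opposite signs at $w_0$ and $w_0+D$. By (a), at most $ft/4+2L$ of them have $|r_i|\le t/128$. Each contributes $2\gamma|r_i|$ to $V(\xi)$, so
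\[
V(\xi)\ge2\gamma\,(ft/4-3L)\,t/128=\tOm(l).
\]
A point $w_0+u$ lies in $\mathcal B(\xi)$ if and only if
\[
\big(\lambda\|u\|^2-\ip gu\big)+\ip{Z^T(\xi-\theta^0)}u\le V(\xi).
\]
For $u\in[0,D]$, the point lies in the DVI ball, so the first bracket is nonpositive. The second term is at most $2\gamma Rl\|u\|$. Both balls therefore contain a common segment from $w_0$ of length $\min\{\|D\|,V(\xi)/(2\gamma Rl)\}=\tOm(1)$. Now apply Lemma \ref{lem:seg}.

\emph{Part 3.} IVI retains the $k$ crossing instances, so $k=\tO(1+\Gamma)$ by Corollary \ref{cor:smooth}. Conversely, $\lambda\le l$ gives $\Gamma\le\lambda\omega+2\gamma Rl=\tO(l)$, and Lemma \ref{lem:seg} gives $f\min\{T,\nu\|\Delta\|\}\le2(k+L)$. If the minimum equals $T$, then $l=\tO(1+k)$. Otherwise $\lambda\|\Delta\|=\tO(1+k)$, and we use $\Gamma\le\lambda\|\Delta\|+2\gamma Rk$. In both cases $\Gamma=\tO(1+k)$.

Now suppose $\Gamma\ge8\gamma RL$. Put
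\[
K=\lambda+128\gamma fR^2=\tO(l),\qquad x=\min\Big\{\frac TR,\frac\Gamma{2K}\Big\}=\tOm(\Gamma/l).
\]
Let $w=w_0+xg/\Gamma$, and let $\theta$ match $w$. Then
\[
P(w)-P(w_0)=-x\Gamma+\tfrac\lambda2x^2+\sum_i(\theta_i-\theta^0_i)r_i(w).
\]
A summand vanishes if $|r_i|>Rx$. Every summand is at most $2\gamma Rx$, because $(\theta_i-\theta_i^0)r_i\le0$. By (a), the sum is at most $2\gamma Rx(32fRx+2L)$. Hence
\[
P(w)-P(w_0)\le-\tfrac12x\Gamma+\tfrac12Kx^2\le-\tfrac14x\Gamma .
\]
By \eqref{eq:radius}, the radius of $\mathcal B(\xi)$ is at least $\sqrt{Cx\Gamma/8}=\tOm(\Gamma\sqrt{C/l})$. The ball contains $w_0$, so it contains a segment of that length starting at $w_0$. Lemma \ref{lem:seg} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:extra}}\label{app:extra}

\begin{proof}
Let $D=w_0-w_-$, $w_+=w_0+D$ and $Q=1+\sqrt J+\delta J$. Let $\theta^-$ and $\theta^0$ be optimal dual vectors for $w_-$ and $w_0$, and let $\theta^+$ match $w_+$. We bound $\Gamma_+=\|\lambda w_++Z^T\theta^+\|$.

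\emph{The previous step is short.} Use $w_0$ as a reference for the parameter $C_0/(1+\delta)$. The DVI ball gives $\|D\|\le\frac\delta{1+\delta}\|w_0\|$, so $1/(2\omega)\le\|w_\pm\|\le2\omega$. By Corollary \ref{cor:smooth}, the crossing number of this step is $\tO(1+\delta\lambda)$. Since $T\le1$ and $\nu\|D\|\le1$, we have $\min\{T,\nu\|D\|\}\ge T\nu\|D\|$. Lemma \ref{lem:seg} then gives $l\|D\|=\tO(1+\delta\lambda)$. Combining the two bounds,
\begin{equation}\label{eq:D}
\|D\|\le\delta\omega,\qquad l\|D\|=\tO(1+J).
\end{equation}

\emph{Reduction to a signed sum.} The two earlier problems have regularization weights $(1+\delta)\lambda$ and $(1+\delta)^2\lambda$. Their KKT conditions give
\[
\lambda w_++Z^T\theta^+=Z^T(\theta^+-2\theta^0+\theta^-)+\lambda\big(\delta^2w_0-\delta(2+\delta)D\big).
\]
The last term has norm at most $4\omega\delta^2\lambda$. At most $L$ instances have a zero residual at one of $w_-,w_0,w_+$, and they contribute $\tO(1)$ to the first term. For all other instances,
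\[
\theta^+_i-2\theta^0_i+\theta^-_i=-2\gamma\sgn(r_i)\,\mathbf 1\{p_i\in A\},\qquad A=\{|r|<|\ip zD|\}.
\]

\emph{Bounding the signed sum.} To compute with $\mu$, treat $w_0$ and $D$ as constants and use \eqref{eq:split}. Put $\eta=\ip bD$, so that $|\eta|\le\|D\|/\|w_0\|\le1/2$. Condition on $z_i^\circ$, and put $a=\ip{z_i^\circ}D$. Then $p_i\in A$ exactly when $r_i$ lies strictly between $-a/(1+\eta)$ and $a/(1-\eta)$. This interval lies in $[-2|a|,2|a|]$, and its positive and negative parts differ in length by at most $3|a\eta|$.

For a unit vector $v$, the function $s\mapsto f_i(s)[\ip{z_i^\circ+sb}v]_R$ has supremum norm and Lipschitz constant $O(R)$. Its integral against $\sgn(s)$ over the interval is therefore $O(R(a^2+|a\eta|))$. Since $\mathbb Ea^2=O(\|D\|^2)$, we obtain
\[
\mu(A)=O(l\|D\|),\qquad \Big|\int_A\sgn(r)[\ip zv]_R\,d\mu\Big|=O(Rl\|D\|^2).
\]
The sets $A\cap\{r>0\}$ and $A\cap\{r<0\}$ each use three halfspaces. By \eqref{eq:sum} and \eqref{eq:D},
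\[
\Gamma_+\le\tO\big(1+\sqrt{l\|D\|}+l\|D\|^2\big)+4\omega\delta^2\lambda=\tO(Q)+4\omega\delta^2\lambda .
\]

\emph{Counting.} If $\lambda\le l$, then $\delta^2\lambda=\delta J$, so $\Gamma_+=\tO(Q)$. Corollary \ref{cor:smooth}, with $2\omega$ in place of $\omega$, gives the result. If $\lambda>l$, then $\delta^2=\delta J/l$, so the initial radius is $C\Gamma_+=\tO(Q/l)$. The residual densities at $w_+$ are uniformly bounded. By \eqref{eq:count}, only $O(lRC\Gamma_+)+2L=\tO(Q)$ instances lie in the initial set $S(\rho)$.
\end{proof}

\end{document}
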